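\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\epsilon{\varepsilon}
\def\bigoh{\mathcal{O}}
\def\E{\mathbf{E}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of accuracy for Tygert's algorithm
       for underdetermined systems of linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Tygert's theorem on the randomized
computation of minimal-norm solutions to underdetermined linear systems,
with the original hypotheses, constants, and operation count.
The proof uses one second-moment inequality and completes one square.
It does not require the rows of the random transform to be orthonormal.
The original proof does require this, although rows drawn independently
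can repeat, so the new argument also closes a gap.
It applies to sampling both with and without replacement.
\end{abstract}

\section{Introduction}

A linear system with fewer equations than unknowns has many solutions,
and a standard choice among them is the shortest.
If $A$ is an $m \times n$ matrix of rank $m < n$, then a $QR$-decomposition
finds the solution $p$ of
\begin{equation}
A \, p = b
\end{equation}
with least Euclidean norm in $\bigoh(m^2 n)$ operations.
Tygert~\cite{tygert} proposed finding some solution $c$ by means of
an $l \times n$ random transform $T$, and then projecting $c$ approximately
onto the column span of $A^*$.
His main result, Theorem~5.4 of~\cite{tygert}, says that if
$0 < \epsilon < 1 < \alpha$, $\beta > 2$, and
\begin{equation}
\label{hyp}
n > l \ge \frac{\alpha^2 \, \beta}{(\alpha-1)^2} \, m^2,
\end{equation}
then the output $x$ obeys $\|x-p\| \le \epsilon \, \|p\|$
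except with probability at most $2/\beta$.

The difficulty is to show that $c$ is not too long.
The proof in~\cite{tygert}, the only one that we know, imports a bound
on a least singular value from Woolfe, Liberty, Rokhlin,
and Tygert~\cite{wlrt}, passes from that bound to the theorem
through three lemmas, and imports the analysis of the projection step
from Rokhlin and Tygert~\cite{rokhlin-tygert}.
In its equation~(28), it takes the rows of $T$ to be orthonormal.
That holds for the sampling without replacement used in the experiments
of~\cite{tygert}. The theorem, however, is stated for independent draws,
which are likely to repeat a row once $l$ is much larger than $\sqrt{n}$.

Our proof rests on the following observation.
The vector $c$ equals $T^*Tu$ for some $u$ with $u^*c = u^*p$, and so
\begin{equation}
\label{idea}
u^* \bigl( a \, T^*T - \lambda \, (T^*T)^2 \bigr) \, u
= a \, u^*p - \lambda \, \|c\|^2
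\end{equation}
for all positive $a$ and $\lambda$.
Markov's inequality bounds the left-hand side from below by a multiple
of $|u^*p|^2$, and completing the square then bounds $\|c\|$.
Neither the least singular value nor the orthonormality of the rows enters.
The second-moment inequality behind this step has a proof of a few lines,
and it also handles the projection step.
We therefore need neither imported result; we quote only the textbook
optimality property of conjugate gradients.
For orthonormal rows, the whole argument consists of
Lemmas~\ref{moment}, \ref{square}, and~\ref{iteration}.
Lemma~\ref{repeats} serves only to close the gap for repeated rows.

Section~\ref{notation} fixes notation,
Section~\ref{prelims} proves the second-moment inequality,
and Section~\ref{algorithm} recalls the algorithm.
Section~\ref{proofs} proves the theorem,
Section~\ref{costs} counts operations,
and Section~\ref{conclusion} comments on the scope of the argument.

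\section{Notation}
\label{notation}

This section lists our conventions.

Vectors and matrices are complex, and $^*$ denotes the adjoint.
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
norm, and $\mathbf{E}$ for expectation.
Throughout, $A$ is an $m \times n$ matrix of rank $m < n$,
$V$ is the column span of $A^*$, and $p$ is the minimal-norm solution
of $Ap = b$. Thus $p \in V$, and the null space of $A$
is the orthogonal complement of $V$.
The $n \times n$ unitary Fourier matrix $F$ has the entries
$F_{j,k} = e^{-2\pi i (j-1)(k-1)/n}/\sqrt{n}$.

\section{Preliminaries}
\label{prelims}

In this section, we recall the subsampled randomized Fourier transform (SRFT)
and bound a second moment.
Transforms of this type go back to Ailon and Chazelle~\cite{ailon-chazelle},
and Sarl\'os~\cite{sarlos} applied them to regression.
Expanding in the random phases and applying Markov's inequality
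to a Frobenius norm is the method of~\cite{wlrt}; for similar arguments
about other transforms, see~\cite{nelson-nguyen} and Lemma~12 of~\cite{yang}.
Lemma~\ref{moment} is a compact form of that computation, extended
to quadratic polynomials in $T^*T$ and to columns of unequal lengths.

The $l \times n$ SRFT is
\begin{equation}
T = S \, F \, D \, H,
\end{equation}
with $S$, $D$, and $H$ independent.
Row $r$ of $S$ is row $s_r$ of the $n \times n$ identity matrix.
The indices $s_1, \dots, s_l$ are drawn uniformly from $\{1,\dots,n\}$,
either independently or without replacement.
The matrix $D$ is diagonal, with independent entries $d_1, \dots, d_n$
uniform on the unit circle.
The matrix $H$ is unitary. In~\cite{tygert} it is a product
of plane rotations, permutations, and diagonal matrices that costs $\bigoh(n)$
operations to apply; its distribution will play no role.

For real numbers $a$ and $\lambda$, we set
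\begin{equation}
\label{defX}
X = \frac{n}{l} \bigl( a \, T^*T - \lambda \, (T^*T)^2 \bigr)
  = (DH)^* \, C \, (DH),
\end{equation}
where $C = \frac{n}{l} F^* ( a \, S^*S - \lambda \, (S^*S)^2 ) F$.
The matrix $S^*S$ is diagonal, and counts how often each index was drawn.
Writing $\chi(s) = e^{2\pi i (j-k)(s-1)/n}$, we therefore have
\begin{equation}
\label{entries}
l \, C_{j,k} = (a-\lambda) \, Y - \lambda \, Z, \qquad
Y = \sum_{r} \chi(s_r), \qquad
Z = 2 \sum_{r < r'} \chi(s_r) \, \mathbf{1}\{s_r = s_{r'}\}.
\end{equation}
In particular, the diagonal entries of $C$ are all equal. We define
\begin{equation}
\label{defv}
v = \E |C_{1,1}-1|^2 + \max_{j \ne k} \E |C_{j,k}|^2.
\end{equation}

The next lemma shows that $v$ controls the distance from $X$ to the identity
on any fixed subspace.

\begin{lemma}
\label{moment}
Suppose that $B$ is a fixed matrix with $n$ rows,
and that $X$ and $v$ are given by~(\ref{defX}) and~(\ref{defv}).

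Then,
\begin{equation}
\label{second}
\E \| B^* (X-I) B \|_F^2 \le v \, \|B\|_F^4.
\end{equation}
When $X = \frac{n}{l} T^*T$, we have $v \le 1/l$
under either method of sampling.
\end{lemma}

\begin{proof}
Condition on $H$, and let $h_1, \dots, h_n$ be the rows of $HB$, so that
\[
B^* (X-I) B = (C_{1,1}-1) \, B^*B
+ \sum_{j \ne k} \overline{d_j} \, d_k \, C_{j,k} \, h_j^* \, h_k.
\]
The random variables $1$ and $\overline{d_j} \, d_k$, for $j \ne k$,
are orthonormal, and $D$ is independent of $C$.
The expected squared Frobenius norm is therefore
\[
\E |C_{1,1}-1|^2 \, \|B^*B\|_F^2
+ \sum_{j \ne k} \E |C_{j,k}|^2 \, \|h_j\|^2 \, \|h_k\|^2,
\]
and~(\ref{second}) follows from
$\|B^*B\|_F \le \|B\|_F^2 = \sum_j \|h_j\|^2$.

If $X = \frac{n}{l} T^*T$, then $C_{j,k} = Y/l$, and $C_{1,1} = 1$.
For $j \ne k$, the values of $\chi$ sum to zero.
So, for $r \ne r'$, the mean of $\chi(s_r) \overline{\chi(s_{r'})}$
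is $0$ for independent draws and $-1/(n-1)$ without replacement.
In both cases $\E |Y|^2 \le l$.
\end{proof}

\section{Description of the algorithm}
\label{algorithm}

In this section, we recall the five steps of the algorithm of~\cite{tygert}.
Let $\eta = \epsilon^2 l/(\alpha n)$.

\begin{enumerate}
\item Draw an $l \times n$ SRFT $T$, and form $TA^*$.
\item Find the minimal-norm solution $z$ of $(TA^*)^* z = b$.
\item Set $c = T^* z$.
\item By the method of~\cite{rokhlin-tygert}, find $y$ such that
      \begin{equation}
      \label{tolerance}
      \|A^*y - c\|^2 \le (1+\eta) \, \min_{y'} \|A^*y' - c\|^2.
      \end{equation}
\item Return $x = A^* y$.
\end{enumerate}

The method in Step~4 draws an SRFT $\tilde{T}$ distributed like $T$.
From a $QR$-decomposition of $\tilde{T}A^*$, it obtains
the minimizer $y_0$ of $\|\tilde{T}(A^*y - c)\|$ and a matrix $R$ such that
$\tilde{T}A^*R^{-1}$ has orthonormal columns.
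Starting from $y_0$, it computes the conjugate gradient iterates
$y_1, y_2, \dots$ for the least-squares problem in~(\ref{tolerance}),
with preconditioner $R$.
We take $y$ to be any $y_k$ with $k \ge 1$ that satisfies~(\ref{tolerance}).

We use one standard fact (Theorem~38.3 of~\cite{trefethen-bau},
applied to the preconditioned normal equations).
Let $x_k = A^*y_k$, let $\hat{c}$ be the orthogonal projection of $c$ onto $V$,
and let $\sigma_1 \ge \dots \ge \sigma_m$ be the singular values
of $A^*R^{-1}$. For every polynomial $f$ of degree at most $k$ with $f(0) = 1$,
\begin{equation}
\label{cg}
\|x_k - \hat{c}\| \le \max_j |f(\sigma_j^2)| \, \|x_0 - \hat{c}\|.
\end{equation}

\begin{remark}
Remark~5.5 of~\cite{tygert} counts a run as a failure if Step~4 exceeds
its allotted cost. We do the same, allowing
\begin{equation}
\label{k0}
k_0 = 1 + \lceil \log_{8/7}(\alpha n/\epsilon) \rceil
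\end{equation}
iterations. We also count a run as a failure if $TA^*$ or $\tilde{T}A^*$
is rank-deficient.
\end{remark}

\section{Proof of accuracy}
\label{proofs}

In this section, we establish Tygert's theorem,
restated below as Theorem~\ref{main}.

We begin with the elementary geometry already used in~\cite{tygert}.
Suppose that $TA^*$ has full rank. Being minimal, $z$ lies
in the column span of $TA^*$; moreover, $Ac = b = Ap$. Hence,
\begin{equation}
\label{geometry}
c = T^*Tu \ \text{ for some } u \in V, \qquad c - p \perp V.
\end{equation}
These relations give~(\ref{idea}) and $\hat{c} = p$.
They also give $\|x-c\|^2 = \|x-p\|^2 + \|c-p\|^2$,
so that~(\ref{tolerance}) is equivalent to
\begin{equation}
\label{tolerance2}
\|x-p\|^2 \le \eta \, \|c-p\|^2.
\end{equation}
Our goal is therefore the inequality
\begin{equation}
\label{goal}
\|c-p\|^2 = \|c\|^2 - \|p\|^2 \le \frac{\alpha n}{l} \, \|p\|^2.
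\end{equation}

The next lemma, which bounds $\|c\|$, is the heart of the proof.

\begin{lemma}
\label{square}
Suppose that $a$, $\lambda$, and $\tau$ are positive,
and that $v$ is given by~(\ref{defv}).

Then, except with probability at most $v \, (m+\tau)^2$,
the matrix $TA^*$ has full rank and
\begin{equation}
\label{cbound}
\|c\|^2 \le \frac{a^2}{4\lambda} \Bigl( 1 + \frac{1}{\tau} \Bigr)
            \, \frac{n}{l} \, \|p\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Choose an orthonormal basis $q_1, \dots, q_m$ of $V$ with $p = \|p\| \, q_1$,
and let $B$ have the columns $\sqrt{1+\tau} \, q_1, q_2, \dots, q_m$.
Since $\|B\|_F^2 = m+\tau$, Lemma~\ref{moment} and Markov's inequality give
$\|B^*(X-I)B\|_F < 1$, except with probability at most $v \, (m+\tau)^2$.
Every nonzero $u = Bw$ in $V$ then satisfies
\[
u^* X u > \|Bw\|^2 - \|w\|^2 = \tau \, |w_1|^2.
\]
In particular $Tu \ne 0$, so $TA^*$ has full rank.
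For the vector $u = Bw$ in~(\ref{geometry}), identity~(\ref{idea}) now gives
\[
\lambda \, \|c\|^2 = a \, u^*p - \frac{l}{n} \, u^*Xu
\le a \sqrt{1+\tau} \, \|p\| \, |w_1| - \frac{\tau l}{n} \, |w_1|^2
\le \frac{a^2 (1+\tau) \, n}{4 \tau l} \, \|p\|^2. \qedhere
\]
\end{proof}

The next lemma uses the same second moment to show
that Step~4 finishes in time.
The estimate for its starting vector is the usual one
for sketched least squares (cf.~\cite{rokhlin-tygert}, \cite{sarlos}),
and placing a root of $f$ at an outlying eigenvalue is a classical device
(see, for example,~\cite{axelsson-lindskog}).

\begin{lemma}
\label{iteration}
Suppose that $0 < \epsilon < 1 < \alpha$, that $\beta > 2$,
and that~(\ref{hyp}) holds.

Then, except with probability at most $(1-1/\alpha)/\beta$,
the matrix $\tilde{T}A^*$ has full rank and,
for every $c$ with $c - p \perp V$, the iterates $x_k$ with $k \ge k_0$
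satisfy~(\ref{tolerance2}).
On the same event, if $m = 1$, then $x_k = p$ for all $k \ge 1$.
\end{lemma}

\begin{proof}
Let the columns of $Q$ be an orthonormal basis of $V$,
and let $\mu_1 \le \dots \le \mu_m$ be the eigenvalues
of $M = \frac{n}{l} Q^*\tilde{T}^*\tilde{T}Q$.
Lemma~\ref{moment} and~(\ref{hyp}) give
$\E \sum_j (\mu_j-1)^2 \le m^2/l \le (1-1/\alpha)^2/\beta$.
Except with the stated probability, then,
$\sum_j (\mu_j-1)^2 \le 1-1/\alpha$. This forces
\[
\mu_1 \ge \frac{1}{2\alpha}, \qquad
\frac14 \le \mu_j \le 2 \ \text{ for } j \ge 2,
\]
and in particular $\tilde{T}A^*$ has full rank.

The vector $\tilde{T}(x_0-p)$ is the orthogonal projection of $\tilde{T}(c-p)$
onto $\tilde{T}V$, and the $l$ rows of $\tilde{T}$ are unit vectors. Therefore,
\[
\|x_0-p\|^2 \le \frac{2\alpha n}{l} \, \|\tilde{T}(x_0-p)\|^2
\le \frac{2\alpha n}{l} \, \|\tilde{T}(c-p)\|^2
\le 2 \alpha n \, \|c-p\|^2.
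\]
Writing $A^*R^{-1} = QJ$, we have $J^*MJ = \frac{n}{l} I$,
so $JJ^* = \frac{n}{l} M^{-1}$ and $\sigma_j^2 = n/(l\mu_j)$.
The polynomial $f(t) = (1-t/\sigma_1^2) \, (1-lt/(4n))^{k-1}$
vanishes at $\sigma_1^2$, and lies between $0$ and $(7/8)^{k-1}$
at every other $\sigma_j^2$.
For $m = 1$, (\ref{cg}) thus gives $x_k = p$.
For any $m$ and $k \ge k_0$, it gives
$\|x_k-p\|^2 \le \frac{2\epsilon^2}{\alpha n} \|c-p\|^2$,
which implies~(\ref{tolerance2}) since $l \ge 2$.
\end{proof}

The last lemma chooses the parameters in Lemma~\ref{square}
when indices can repeat. It is not needed for sampling without replacement.
The count of overlapping pairs in its proof is the usual computation
of the variance of a $U$-statistic~\cite{hoeffding}.

\begin{lemma}
\label{repeats}
Suppose that $\alpha > 1$, that $\beta > 2$, and that~(\ref{hyp}) holds.
Suppose further that $m \ge 2$ and that the indices are drawn independently.

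Then, except with probability at most $(1+1/\alpha)/\beta$,
the matrix $TA^*$ has full rank and~(\ref{goal}) holds.
\end{lemma}

\begin{proof}
Put $\rho = (l-1)/n$ and $\gamma = (\alpha+1)/(2\alpha)$.
We apply Lemma~\ref{square} with
\[
a = 1+\gamma, \qquad \lambda = \frac{\gamma}{1+\rho}, \qquad
\tau = \frac{9}{4(\alpha-1)}.
\]
The constant in~(\ref{cbound}) is
\[
\frac{a^2}{4\lambda} \Bigl( 1+\frac1\tau \Bigr)
= (1+\rho) \left( \frac{\alpha+1}{2}
  - \frac{(\alpha-1)(3\alpha+5)}{72 \, \alpha \, (\alpha+1)} \right)
\le \frac{(1+\rho)(\alpha+1)}{2} \le \alpha+\rho,
\]
since $(\alpha-1)(1-\rho) \ge 0$.
As $\rho \le l/n$, (\ref{cbound}) implies~(\ref{goal}).

It remains to bound $v \, (m+\tau)^2$.
Let $\theta = \lambda\rho = \gamma-\lambda$,
so that~(\ref{entries}) reads $l \, C_{j,k} = (1+\theta) Y - \lambda Z$.
For $j = k$, we have $Y = l$, and the indicators in $Z$
are pairwise independent with mean $1/n$.
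So $Z$ has mean $l\rho$ and variance at most $2l\rho$, which gives
\[
l \, \E |C_{1,1}-1|^2 \le 2\lambda\theta.
\]
For $j \ne k$, the terms $\chi(s_r) \mathbf{1}\{s_r = s_{r'}\}$ have mean zero.
Such a term has covariance $1/n$ with $\chi(s_r)$ and with $\chi(s_{r'})$,
and is independent of the other terms of $Y$.
Two such terms have covariance $1/n$, $1/n^2$, or $0$, according as
their pairs $\{r,r'\}$ share two elements, one, or none. Hence
$\E |Y|^2 = l$, $\E Z\overline{Y} = 2l\rho$,
and $\E |Z|^2 \le 2l\rho + 4l\rho^2$, which gives
\[
l \, \E |C_{j,k}|^2
\le (1+\theta)^2 - 4\theta(1+\theta) + 2\lambda\theta + 4\theta^2
= (1-\theta)^2 + 2\lambda\theta.
\]
Adding the two bounds, we obtain
\[
l \, v \le (1-\theta)^2 + 4\theta(\gamma-\theta)
= 1 + \frac{2\theta}{\alpha} - 3\theta^2 \le 1 + \frac{1}{3\alpha^2}.
\]
Since $m \ge 2$, we have
$m+\tau \le m \, (1+\tau/2) = m \, (\alpha+\frac18)/(\alpha-1)$.
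By~(\ref{hyp}),
\[
\beta \, v \, (m+\tau)^2
\le \Bigl( 1+\frac{1}{3\alpha^2} \Bigr) \Bigl( 1+\frac{1}{8\alpha} \Bigr)^2
\le 1 + \frac{1}{\alpha};
\]
the last step holds because the nonconstant coefficients of the product,
as a polynomial in $1/\alpha$, are positive and sum to $11/16$.
\end{proof}

A union bound now gives the theorem.

\begin{theorem}
\label{main}
Suppose that $0 < \epsilon < 1 < \alpha$, that $\beta > 2$,
and that the positive integers $l$, $m$, and $n$ satisfy~(\ref{hyp}).
Suppose further that $A$ is an $m \times n$ matrix of full rank
and that $p$ is the minimal-norm solution of $Ap = b$.
The indices in the SRFT may be drawn independently or without replacement.

Then, with probability at least $1-2/\beta$,
both $TA^*$ and $\tilde{T}A^*$ have full rank,
Step~4 attains~(\ref{tolerance}) within $k_0$ iterations,
and the output satisfies
\begin{equation}
\label{accuracy}
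\|x-p\| \le \epsilon \, \|p\|.
\end{equation}
\end{theorem}

\begin{proof}
Inequalities~(\ref{tolerance2}) and~(\ref{goal}) imply~(\ref{accuracy}),
and the exceptional event of Lemma~\ref{iteration} has probability
at most $(1-1/\alpha)/\beta$. This leaves $(1+1/\alpha)/\beta$ for $T$.

Without replacement, $T^*T$ is a projection.
Take $a = 2$, $\lambda = 1$, and $\tau = 1/(\alpha-1)$ in Lemma~\ref{square}.
Then~(\ref{cbound}) reads $\|c\|^2 \le \frac{\alpha n}{l} \|p\|^2$,
which implies~(\ref{goal}).
Here $X = \frac{n}{l} T^*T$, so $v \le 1/l$;
since $m+\tau \le m\alpha/(\alpha-1)$, the exceptional probability
is at most $1/\beta$.

For independent draws and $m \ge 2$, apply Lemma~\ref{repeats}.
For $m = 1$, Lemma~\ref{iteration} gives $x = p$ provided that $TA^*$
has full rank. This proviso fails with probability
at most $(1-1/\alpha)/\beta$, because $T$ is distributed like $\tilde{T}$.
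\end{proof}

\begin{remark}
The proof uses the convention that Step~4 performs at least one iteration
only when $m = 1$ and the draws are independent.
In that case we make no claim about other solvers for Step~4.
In all other cases, it yields~(\ref{accuracy}) for every $y$
satisfying~(\ref{tolerance}), however $y$ is computed.
\end{remark}

\begin{remark}
Without replacement, the proof shows that
$\|c\|^2 \le \frac{\alpha n}{l} \|p\|^2$ with probability at least $1-1/\beta$
as soon as $l \ge \beta \, (m + \frac{1}{\alpha-1})^2$.
Lemma~5.2 of~\cite{tygert} asks for
$l \ge \beta \, (m + \frac{m}{\alpha-1})^2$.
\end{remark}

\section{Computational costs}
\label{costs}

In this section, we check that $k_0$ iterations fit within the cost
allowed in~\cite{tygert}.

Applying an SRFT or its adjoint to a vector takes $\bigoh(n \log n)$ operations.
Steps~1, 2, 3, and~5, together with the computation of $R$ and $y_0$,
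therefore take $\bigoh(mn \log n + lm^2)$.
Each iteration in Step~4 takes $\bigoh(mn)$.
Since $\log(\alpha n/\epsilon) \le 2 \log(\sqrt{\alpha n}/\epsilon)$,
it follows from~(\ref{k0}) that the total is
\begin{equation}
\bigoh\bigl( mn \, \log(\sqrt{\alpha n}/\epsilon) + l m^2 \bigr),
\end{equation}
with a constant independent of $\alpha$ and $\beta$.
This is the bound~(39) of~\cite{tygert}.

\section{Conclusion}
\label{conclusion}

One second-moment inequality accounts for both the accuracy and the cost
of Tygert's algorithm. The argument allows any unitary $H$.
It never uses independence of $T$ and $\tilde{T}$,
so Step~4 may reuse the transform from Step~1.

Like the original theorem, ours needs $l$ of order $m^2$, and does not justify
the choice $l = 4m$ that~\cite{tygert} recommends on empirical grounds.
Deeper methods show that related Hadamard transforms embed a subspace
with far fewer rows when $m$ is large (see~\cite{tropp} and~\cite{yang}),
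and for Gaussian transforms Bartan and Pilanci~\cite{bartan-pilanci}
compute $\E \|c-p\|^2$ exactly.

\end{document}
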